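\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator*{\Min}{minimize\quad}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Worst-case convergence of random dual coordinate incremental aggregated gradient methods with block-dependent delays}
\author{Claude}
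\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the random dual coordinate incremental aggregated gradient method of Zhang, Dai and Guo for minimizing $\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx)$ with strongly convex $f_i$, when the delays may depend on the block that has just been drawn. Let $m=|J|\ge2$, let $1\le\tau\le m$ bound the delays, and let $\alpha$ be the stepsize and $L$ the smoothness constant determined by $\cA$ and the moduli of the $f_i$. Suppose that $\delta=\alpha^2L^2\tau$ is below an absolute constant. We show that the worst-case expected dual error after $k$ iterations, relative to the initial error and distance, is $k^{-1+\Theta(\delta)}$ as $k\to\infty$. Under quadratic growth with modulus $\sigma\to0$, the linear convergence bound acquires a factor $\sigma^{-\Theta(\delta)}$. Both losses occur for every fixed stepsize in this range, and both vanish if the delays ignore the drawn block. For normalized initial data and large $k$, the best constant stepsize gives the error $\Theta(mL\sqrt{\tau\log k}/k)$. The hard instances depend on $k$, have blocks of dimension $O(\log k)$, and can be taken to be linear systems. A second, nonsmooth family shows that one component, two blocks and a delay of one step already cause both losses.
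\end{abstract}

\section{Introduction}
Consider the separable convex problem
\begin{equation}\label{p}
\Min_{x\in\cE_1}\sum_{i\in I}f_i(x_i)+\sum_{j\in J}g_j(\cA_jx),\qquad \cA_jx=\sum_{i\in I}\cA_{ji}x_i,
\end{equation}
with strongly convex $f_i$, and its Fenchel--Rockafellar dual
\begin{equation}\label{d}
\Min_{y\in\cE_2}D(y):=\sum_{i\in I}h_i(y)+\sum_{j\in J}g_j^*(y_j),\qquad h_i(y):=f_i^*\Big(-\sum_{j\in J}\cA_{ji}^*y_j\Big).
\end{equation}
For large $|I|$ and large $m:=|J|$, Zhang, Dai and Guo \cite{ZDG} introduced the random dual coordinate incremental aggregated gradient (RDCIAG) method. It draws $j_k\in J$ uniformly and changes only that block:
\begin{equation}\label{alg}
y_{j_k}^{k+1}=\prox_{\alpha g_{j_k}^*}\Big(y_{j_k}^k-\alpha\sum_{i\in I}\nabla_{j_k}h_i(y^{k-\tau_k^i})\Big),\qquad 0\le\tau_k^i\le\tau .
\end{equation}
Let $\cY$ and $D^*$ be the solution set and optimal value of \eqref{d}, and put
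\[
\Gamma_\alpha(y):=D(y)-D^*+\frac1{2\alpha}d^2(y,\cY).
\]
If $D$ has quadratic growth with modulus $\sigma$ on a ball containing the iterates and $\alpha$ is small, then \cite[Theorem 4.1]{ZDG} gives
\begin{equation}\label{zdg}
\EE\,\Gamma_\alpha(y^k)\le\Big(1-\frac{\alpha\sigma}{m(1+\alpha\sigma)}\Big)^k\Gamma_\alpha(y^0).
\end{equation}
No constant multiplies the right-hand side, however small $\sigma$ is. Without a growth condition, the corresponding guarantee is an $O(1/k)$ bound in terms of the initial error and distance. Such bounds are known for both methods that RDCIAG combines, namely random block coordinate descent \cite{LX} and the proximal incremental aggregated gradient method \cite{FJ}.

The proof of \eqref{zdg} averages over $j_k$ with the delays held fixed, so it covers delays that do not depend on $j_k$. The same independence underlies the $O(1/k)$ bound of Liu and Wright \cite{LW} for asynchronous coordinate descent. It has been questioned in \cite{Mania,LPL}, and Sun, Hannah and Yin \cite{SHY} measured a strong dependence between blocks and delays on a cluster. For dependent delays they proved an $O(1/k)$ rate on smooth coercive convex functions. Its constant involves the distance to the solution set along the whole run. Cheung, Cole and Tao \cite{CCT1,CCT2} also removed independence and determined the largest delay that permits linear speedup. These results leave open whether a small enough stepsize restores the guarantees that depend only on the starting point.

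We show that it does not, and we determine the order of the loss. Let $L$ be the smoothness constant in Assumption \ref{ass} below, and let
\begin{equation}\label{range}
m\ge2,\qquad 1\le\tau\le m,\qquad \delta:=\alpha^2L^2\tau\le2^{-16}.
\end{equation}
The draws remain uniform and independent of the past, but the delays may depend on the current draw. Our results are as follows.
\begin{itemize}
\item[(a)] The expected dual error is at most $(1+k/m)^{-1+256\delta}\Gamma_\alpha(y^0)$. Under quadratic growth, a bound like \eqref{zdg} holds with an extra factor of order $(2+1/(\alpha\sigma))^{256\delta}$. If the delays ignore the current draw, $256\delta$ can be replaced by zero (Theorem \ref{upper}).
\item[(b)] In both bounds the exponent $256\delta$ is optimal up to an absolute factor, even for linear systems (Theorem \ref{linear}). For normalized initial data and a large horizon $k$, the best constant stepsize gives the error $\Theta(mL\sqrt{\tau\log k}/k)$ (Corollary \ref{tuned}).
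\item[(c)] Both losses occur, with probability tending to one, on nonsmooth instances whose number of components does not grow with $k$. For $m=2$ one component is enough (Theorem \ref{fixed}). For small $\alpha$ these instances meet the stepsize, growth and boundedness conditions of \cite{ZDG}. Hence \eqref{zdg} does not extend to block-dependent delays, even with a prefactor independent of $\sigma$.
\end{itemize}
The hard instances depend on the horizon $k$ and have blocks of dimension $O(\log k)$. Thus they rule out uniform bounds, and they are consistent with the rate of \cite{SHY} for each fixed function. Our absolute constants are far apart and have not been optimized. We know of no earlier example in which bounded delays change the exponent of the convex rate of random coordinate descent at arbitrarily small stepsizes.

The examples rest on one observation. A delay that is correlated with the recent draws changes the metric in which the average of the blocks descends. Each fixed metric is harmless, but repeated changes of metric can carry the iterates away from the solution while the objective decreases. Several ingredients have precedents. Staleness was interpreted as a momentum term in \cite{Mit}, and Fej\'er-type arguments are known to need control of the variation of the metric \cite{CV}. Geometric spectra produce long gradient paths in \cite{GBR}, and convex functions are fitted to prescribed trajectories in \cite{DL,BP}. Tracking a block average is standard in distributed optimization \cite{NO}. The upper bound absorbs the delayed terms as in \cite{AFJ,FJ,ZDG}.

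Section 2 fixes the notation and the delay model. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 concludes, and the appendix contains the proofs of the auxiliary results.

\section{Preliminaries and preliminary results}
All spaces are finite dimensional and Euclidean. We write $d(y,\cY)$ for the distance from $y$ to $\cY$, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_G^2:=\langle v,Gv\rangle$, and $\avg$ for the uniform average over a finite index set. The map $U_j$ embeds the $j$th block into $\cE_2$. We put
\[
h:=\sum_{i\in I}h_i,\qquad g^*(y):=\sum_{j\in J}g_j^*(y_j),\qquad y^k:=y^0\quad(k<0).
\]

\begin{assumption}\label{ass}
The functions $f_i,g_j$ are proper, closed and convex, and $f_i$ is strongly convex with modulus $\mu_i$. The set $\cY$ is nonempty and $D(y^0)<\infty$. The maps $B_iy:=\mu_i^{-1/2}\sum_j\cA_{ji}^*y_j$ satisfy
\[
\sum_{i\in I}\|B_iy\|^2\le L\|y\|^2,\qquad\forall y\in\cE_2 .
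\]
\end{assumption}

Each $h_i$ is the composition of $B_i$ with a convex function whose gradient is $1$-Lipschitz, so $\nabla h$ is $L$-Lipschitz. If all $\mu_i=1$, one can take $L=\|\cA\|^2$. The analysis in \cite{ZDG} uses the constants
\[
\ell_i:=\frac1{\mu_i}\Big(m\max_j\|\cA_{ji}\|^2\sum_j\|\cA_{ji}\|^2\Big)^{1/2}.
\]
Since $\|B_i\|^2\le\ell_i$, the choice $L=\sum_i\ell_i$ is always valid.

\begin{definition}\label{delay}
Let $(\cF_k)$ be a filtration such that $j_k$ is uniform on $J$, independent of $\cF_k$, and $\cF_{k+1}$-measurable. The delays are \emph{admissible} if $\tau_k^i=\tau_k^i(j_k)$, where the numbers $\tau_k^i(j)\in\{0,\dots,\tau\}$ are $\cF_k$-measurable. They are \emph{blind} if, in addition, $\tau_k^i(j)$ does not depend on $j$.
\end{definition}

An \emph{instance} consists of a problem and a starting point satisfying Assumption \ref{ass}, together with admissible delays. Each iterate takes finitely many values, so all expectations below are finite. Quadratic growth with modulus $\sigma>0$ refers to the inequality
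\begin{equation}\label{QG}
D(y)-D^*\ge\frac\sigma2d^2(y,\cY).
\end{equation}

We use two standard facts. Doob's inequality gives $\EE\max_{l\le n}\|X_l\|^2\le4\EE\|X_n\|^2$ for a square integrable martingale in a Euclidean space. Next, let $p$ be a real polynomial in independent uniform signs. Then $\EE p^4\le3(\EE p^2)^2$ if $p$ is a linear form, and $\EE p^4\le81(\EE p^2)^2$ if $\deg p\le2$ (Bonami's lemma, \cite[Chapter 9]{OD}). By H\"older's inequality,
\begin{equation}\label{khin}
\EE|p|\ge\frac1{\sqrt3}(\EE p^2)^{1/2}\quad\text{for linear forms},\qquad
\EE|p|\ge\frac19(\EE p^2)^{1/2}\quad\text{if }\deg p\le2 .
\end{equation}

\section{Convergence analysis}
Throughout this section we fix an instance and assume \eqref{range}. For each $j\in J$, define the gradient error and the step that would occur if $j$ were drawn:
\[
e_j^k:=\sum_{i\in I}\nabla_jh_i(y^{k-\tau_k^i(j)})-\nabla_jh(y^k),\qquad
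\Delta_j^k:=\prox_{\alpha g_j^*}\big(y_j^k-\alpha\nabla_jh(y^k)-\alpha e_j^k\big)-y_j^k .
\]
These vectors are $\cF_k$-measurable, and $y^{k+1}=y^k+U_{j_k}\Delta_{j_k}^k$. Set $\Delta^k:=0$ for $k<0$, and let
\[
F_k:=\EE D(y^k)-D^*,\quad R_k:=\frac{\EE\,d^2(y^k,\cY)}{2\alpha},\quad
w_k:=\frac{\EE\|\Delta^k\|^2}{\alpha m},\quad \bar w_k:=\frac1\tau\sum_{l=k-\tau}^{k-1}w_l .
\]
The first lemma bounds the error by the recent steps.

\begin{lemma}[\textbf{Delay error}]\label{err}
Let $Z_k:=\sum_i\max_{0\le t\le\tau}\|B_i(y^k-y^{k-t})\|^2$. Then
\[
\EE Z_k\le16\alpha L\tau\,\bar w_k,\qquad \frac\alpha m\EE\|e^k\|^2\le16\delta\,\bar w_k .
\]
\end{lemma}

The second lemma shows where dependence matters. For blind delays, convexity controls the inner product of $e^k$ with the direction to the solution set. In general that inner product produces the term with $\theta$ below.

\begin{lemma}[\textbf{Descent-type lemma}]\label{desc}
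Let $\theta:=256\delta$, or $\theta:=0$ if the delays are blind. For all $k\ge0$ and $t\ge1$,
\begin{align}
F_{k+1}&\le F_k-\frac14w_k+\frac1{32}\bar w_k,\label{A}\\
tF_{k+1}+R_{k+1}&\le\Big(t-\frac1m\Big)F_k+\Big(1+\frac\theta{mt}\Big)R_k-\frac t4w_k+\frac t{16}\bar w_k.\label{B}
\end{align}
\end{lemma}

Summing \eqref{A} gives two bounds that we will need in Section 4:
\begin{equation}\label{energy}
F_k\le F_0,\qquad \sum_{k\ge0}w_k\le5F_0 .
\end{equation}

\subsection{The convergence result}

\begin{theorem}\label{upper}
Assume \eqref{range}, and let $\theta$ be as in Lemma \ref{desc}. For every instance and every $k\ge0$,
\begin{equation}\label{sub}
\Big(1+\frac km\Big)\big(\EE D(y^k)-D^*\big)+\frac1{2\alpha}\EE\,d^2(y^k,\cY)\le\Big(1+\frac km\Big)^{\theta}\Gamma_\alpha(y^0).
\end{equation}
If \eqref{QG} holds at all iterates, then with $\kappa:=2+1/(\alpha\sigma)$,
\begin{equation}\label{lin}
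\EE\,\Gamma_\alpha(y^k)\le\frac43\,\kappa^\theta\Big(1-\frac1{4m\kappa}\Big)^k\Gamma_\alpha(y^0).
\end{equation}
\end{theorem}

\begin{proof}
Take $k_0:=\infty$ for \eqref{sub} and $k_0:=\lceil m/(\alpha\sigma)\rceil$ for \eqref{lin}. Define
\[
t_k:=1+\frac{\min\{k,k_0\}}m,\qquad V_k:=t_kF_k+R_k ,
\]
so that $V_0=\Gamma_\alpha(y^0)$. We claim that \eqref{B} with $t=t_{k+1}$ gives
\begin{equation}\label{rec}
V_{k+1}\le a_kV_k+t_{k+1}\Big(\frac{\bar w_k}{16}-\frac{w_k}4\Big),\qquad
a_k:=\begin{cases}(t_{k+1}/t_k)^\theta,&k<k_0,\\ 1-1/(4mt_{k_0}),&k\ge k_0.\end{cases}
\end{equation}
For $k<k_0$ this follows from $t_{k+1}-1/m=t_k$ and $\log(t_{k+1}/t_k)\ge1/(mt_{k+1})$. For $k\ge k_0$, condition \eqref{QG} gives $R_k\le F_k/(\alpha\sigma)\le t_{k_0}F_k$. Since $\theta\le1/4$, we get $t_{k_0}F_k-\theta R_k\ge V_k/4$, which proves the claim.

Let $\Pi_k:=\prod_{l<k}a_l$ and $\pi_k:=t_{k+1}/\Pi_{k+1}$. Because $\tau\le m$,
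\[
\frac{\pi_k}{\pi_l}\le2\Big(1-\frac1{4m}\Big)^{-m}\le4\qquad\text{for }l<k\le l+\tau .
\]
Hence $\sum_{l<k}\pi_l\bar w_l\le4\sum_{l<k}\pi_lw_l$. Dividing \eqref{rec} by $\Pi_{k+1}$ and summing, we obtain $V_k\le\Pi_kV_0$. For $k_0=\infty$ this is \eqref{sub}.

For finite $k_0$, Bernoulli's inequality gives $(1-1/(4mt_{k_0}))^{k_0}\ge3/4$. Thus
\[
\Pi_k\le\frac43\,t_{k_0}^\theta\Big(1-\frac1{4mt_{k_0}}\Big)^k\qquad\text{for all }k\ge0.
\]
Now \eqref{lin} follows from $t_{k_0}\le\kappa$ and $\EE\,\Gamma_\alpha(y^k)\le V_k$.
\end{proof}

\section{Lower bounds}
In this section $K$ denotes the horizon and $c:=10^{-10}$. In all examples $f_i=\frac12\|\cdot\|^2$, and the blocks $y_j$ belong to a common space $\cE$. We follow the block average $u^k:=\frac1m\sum_jy_j^k$, which satisfies
\begin{equation}\label{mean}
\EE[u^{k+1}-u^k\mid\cF_k]=\frac1{m^2}\sum_{j\in J}\Delta_j^k .
\end{equation}

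\subsection{Warm-up: delays that change the metric}
Let $s:=\min\{\tau,\lfloor m/2\rfloor\}$. Let $\Omega$ be the set of vectors in $\{-1,0,1\}^J$ with exactly $\lfloor m/2\rfloor$ entries $1$ and exactly $\lfloor m/2\rfloor$ entries $-1$. For a positive semidefinite matrix $M$ on $\cE$, the \emph{cell} with matrix $M$ is the family of components
\[
h_\omega(y):=\frac1{2|\Omega|}\Big\|M^{1/2}\sum_{j\in J}\omega_jy_j\Big\|^2,\qquad\omega\in\Omega .
\]
It corresponds to $\cA_{j\omega}=|\Omega|^{-1/2}\omega_jM^{1/2}$.

At iteration $k$, let $W_k\subseteq J$ consist of the blocks drawn in the preceding $s$ iterations, completed by a fixed rule to exactly $s$ elements. Write $\omega(W):=\sum_{j\in W}\omega_j$. Given an $\cF_k$-measurable $\chi\in\{-1,0,1\}$, we say that the cell is \emph{run with sign $\chi$} if
\begin{equation}\label{rule}
\tau_k^\omega(j)=\begin{cases}s,&\chi\,\omega_j\,\omega(W_k)<0,\\0,&\text{otherwise}.\end{cases}
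\end{equation}
These delays are admissible. For $\chi=0$ there is no delay.

\begin{lemma}\label{cell}
Let $m\ge2$ and $1\le\tau\le m$. There are $\nu\in[1,2]$ and $\gamma\ge\sqrt\tau/18$, depending only on $m$ and $\tau$, with the following properties. For all $y$, with $u=\frac1m\sum_jy_j$,
\begin{equation}\label{cons}
\sum_{\omega\in\Omega}h_\omega(y)=\frac\nu2\sum_{j\in J}\|y_j-u\|_M^2 .
\end{equation}
Under \eqref{rule}, for every history of the method,
\begin{equation}\label{fric}
\frac1{m^2}\sum_{j\in J}\sum_{\omega\in\Omega}\nabla_jh_\omega(y^{k-\tau_k^\omega(j)})=\chi\gamma M\,\frac{u^k-u^{k-s}}s .
\end{equation}
\end{lemma}

By \eqref{cons}, a cell only penalizes disagreement between blocks, so without delays it exerts no mean force on $u^k$. By \eqref{fric}, with delays it exerts a force proportional to the recent velocity of $u^k$. A slowly moving average therefore descends in the metric $\Id+\chi\alpha\gamma M$.

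For $m=2$ the two components of a cell are the same function and have the same delays. They merge into the single component $\frac12\|y_1-y_2\|_M^2$. With $\chi=1$, rule \eqref{rule} then says that the delay is one if $j_k\ne j_{k-1}$ and zero otherwise.

\subsection{Linear systems}
Let every $g_j$ be the indicator function of $\{0\}$, so that $g_j^*=0$. Then \eqref{p} asks for the least norm solution $\bar x=0$ of $\cA x=0$, and \eqref{alg} is a block method of Kaczmarz type with stale reads. Here $D(y)=\frac12\|x-\bar x\|^2$ for $x=-\cA^*y$, so the dual error is also a primal error.

\begin{theorem}\label{linear}
Assume \eqref{range}. For every integer $K\ge4m/(\alpha L)$ there is an instance of this form, with blocks of dimension $O(\log K)$ and $y^0\notin\cY$, such that $D$ is strongly convex with modulus $\sigma=m/(4\alpha K)$ and
\begin{align}
\EE\,d^2(y^K,\cY)&\ge\frac18\Big(\frac{\alpha LK}m\Big)^{c\delta}d^2(y^0,\cY)=\frac18\Big(\frac L{4\sigma}\Big)^{c\delta}d^2(y^0,\cY),\label{low1}\\
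\EE D(y^K)-D^*&\ge\frac m{64\alpha K}\Big(\frac{\alpha LK}m\Big)^{c\delta}d^2(y^0,\cY).\label{low2}
\end{align}
\end{theorem}

For such instances $\Gamma_\alpha(y^0)\le d^2(y^0,\cY)/\alpha$. Hence the exponent $\theta$ in \eqref{sub} and \eqref{lin} cannot be reduced below $c\delta$.

\begin{proof}
\textbf{Step 1: the problem.} Choose integers $r_0<r_1$ with
\[
k_0:=2^{r_0}\in\Big[\frac{2m}{\alpha L},\frac{4m}{\alpha L}\Big),\qquad 2^{r_1}\in[2K,4K).
\]
Let $\cE=\RR^n$ have coordinates $r=r_0,\dots,r_1$, and let $\Sigma:=\mathrm{diag}(2^{-r})$. Let $\xi$ range over the $4^n$ vectors $(\epsilon+\epsilon')/\sqrt2$ with $\epsilon,\epsilon'\in\{-1,1\}^n$, counted with multiplicity. Then $\avg\xi\xi^\top=\Id$. For each $\xi$ take one cell with matrix $4^{-n-1}L\,\xi\xi^\top$. Add one component that is never delayed,
\[
h_0(y):=\frac m{2\alpha}\sum_{j\in J}\|y_j\|_\Sigma^2 .
\]
By \eqref{cons},
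\[
\sum_i\|B_iy\|^2=2h(y)\le\Big(\frac{\nu L}4+\frac L2\Big)\|y\|^2\le L\|y\|^2 .
\]
The function $h_0$ is strongly convex with modulus $m/(4\alpha K)$, and $\cY=\{0\}$.

\textbf{Step 2: the attainable mean dynamics.} At iteration $k$, run the cell $\xi$ with a fresh independent sign in $\{-1,1\}$ whose mean $\psi_k(\xi)\in[-1,1]$ is fixed in advance. By \eqref{mean} and \eqref{fric}, the vector $z^k:=\EE u^k$ satisfies exactly
\begin{equation}\label{zrec}
z^{k+1}=z^k-\Sigma z^k-Y_k\frac{z^k-z^{k-s}}s,\qquad Y_k:=\frac{\alpha\gamma L}4\avg\big[\psi_k(\xi)\xi\xi^\top\big].
\end{equation}
For a symmetric matrix $X$,
\[
\xi^\top X\xi=\mathrm{tr}\,X+\sum_rX_{rr}\epsilon_r\epsilon_r'+2\sum_{r<t}X_{rt}\xi_r\xi_t
\]
is an expansion in orthonormal functions. Hence \eqref{khin} gives $\avg|\xi^\top X\xi|\ge\|X\|_F/9$. The left side is the support function of the compact convex set $\{\avg[\psi(\xi)\xi\xi^\top]:|\psi|\le1\}$. This set therefore contains all symmetric matrices of Frobenius norm at most $1/9$. Since $\gamma\ge\sqrt\tau/18$, we can realize any symmetric $Y_k$ with
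\begin{equation}\label{ball}
\|Y_k\|_F\le\sqrt\delta/648 .
\end{equation}

\textbf{Step 3: the trajectory.} Let $\beta:=c\delta$. Start all blocks at the positive vector $z^0$ given by
\[
(z_r^0)^2=2^{-r\beta}\quad(r<r_1),\qquad (z_{r_1}^0)^2=\sum_{r\ge r_1}2^{-r\beta}.
\]
Put $\beta_k:=0$ for $k<k_0$ and $\beta_k:=\beta/k$ for $k\ge k_0$. We claim that the sequence defined by
\begin{equation}\label{target}
z^{k+1}=(1+\beta_k)z^k-\Sigma z^k,\qquad 0\le k<K,
\end{equation}
solves \eqref{zrec} for matrices satisfying \eqref{ball}. For $k<k_0$ take $Y_k=0$.

Let $P_k:=\prod_{l<k}(1+\beta_l)$. From \eqref{target} and $0\le\beta_l\le1$,
\begin{equation}\label{two}
P_kz_r^0(1-2^{-r})^k\le z_r^k\le P_kz_r^0\exp(-k2^{-r}/2).
\end{equation}
Fix $k_0\le k<K$. Splitting the coordinates at $2^r=k$, we get
\[
\|z^k\|^2\le P_k^2k^{-\beta}\Big(\frac1{1-2^{-\beta}}+\sum_{l\ge0}2^le^{-2^l}\Big)\le\frac3\beta P_k^2k^{-\beta}.
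\]
Now let $r$ be the coordinate with $2k\le2^r<4k$. By \eqref{two},
\[
z_r^k\ge\frac14P_kk^{-\beta/2}\ge\frac{\sqrt\beta}7\|z^k\| .
\]
For $k-s\le l<k$ we have $l\ge k/2$, because $k_0\ge2s$. So $2^{-r}-\beta_l\ge1/(8k)$, and the $r$th coordinate decreases by at least $z_r^k/(8k)$ in each of these steps. Therefore
\[
\Big\|\frac{z^k-z^{k-s}}s\Big\|\ge\frac{\sqrt\beta}{56k}\|z^k\| .
\]
For vectors $a\ne0$ and $b$, the symmetric matrix
\[
Y=\frac{ab^\top+ba^\top}{\|a\|^2}-\frac{\langle a,b\rangle}{\|a\|^4}aa^\top
\]
satisfies $Ya=b$ and $\|Y\|_F\le\sqrt2\|b\|/\|a\|$. Take $a=(z^k-z^{k-s})/s$ and $b=-\beta_kz^k$. The resulting $Y_k$ turns \eqref{zrec} into \eqref{target}, and $\|Y_k\|_F\le80\sqrt\beta\le\sqrt\delta/648$. This proves the claim.

\textbf{Step 4: the error at time $K$.} Since $1+\beta/l\ge(1+1/l)^\beta$, we have $P_K\ge(K/k_0)^\beta$. Also $(z_{r_1}^0)^2=2^{-(r_1-r_0)\beta}\|z^0\|^2$. Jensen's inequality and \eqref{two} give
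\[
\EE\|y^K\|^2\ge m(z_{r_1}^K)^2\ge\frac14\Big(\frac K{k_0}\Big)^{2\beta}\Big(\frac{k_0}{4K}\Big)^\beta\|y^0\|^2\ge\frac14\Big(\frac{\alpha LK}{16m}\Big)^\beta\|y^0\|^2 .
\]
This implies \eqref{low1}, and \eqref{low2} follows by strong convexity.
\end{proof}

\subsection{The best constant stepsize}
A smaller stepsize reduces $\delta$ but slows the method. The two bounds determine the best compromise. Let $\Err_K(\alpha)$ be the supremum of $\EE D(y^K)-D^*$ over all instances with $d(y^0,\cY)\le1$ and $D(y^0)-D^*\le L$.

\begin{corollary}\label{tuned}
There are absolute constants $c_1,c_2>0$ such that, for $m\ge2$, $1\le\tau\le m$ and all $K$ sufficiently large in terms of $m$ and $\tau$,
\[
c_1\frac{mL\sqrt{\tau\log K}}K\le\inf_{\alpha>0}\Err_K(\alpha)\le c_2\frac{mL\sqrt{\tau\log K}}K .
\]
\end{corollary}

\begin{proof}
For the upper bound take $\alpha=2^{-8}/(L\sqrt{\tau\log K})$. Then $(1+K/m)^\theta\le2$, and \eqref{sub} gives $\Err_K(\alpha)\le\frac{2m}K(L+\frac1{2\alpha})$.

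For the lower bound put $a:=\alpha L$. If $a\ge2$, take $D=\frac L2\|y\|^2$ with no delays and $\|y^0\|=1$. No step decreases $D$, so $\Err_K(\alpha)\ge L/2$. If $a<4m/K$, take $D=\frac L{16}\|y\|^2$ instead. Then $\|\EE y^K\|=(1-\frac a{8m})^K\ge\frac12$, so $\Err_K(\alpha)\ge L/64$. Both bounds suffice for large $K$.

In the remaining case let $a':=\min\{a,2^{-8}/\sqrt\tau\}$, which is at least $4m/K$ for large $K$. Apply Theorem \ref{linear} with $a'/\alpha\le L$ in place of $L$, and rescale $y^0$ to norm one. This gives
\[
\Err_K(\alpha)\ge\frac{mL}{64aK}\,X,\qquad X:=\Big(\frac{a'K}m\Big)^{c\,a'^2\tau}\ge1 .
\]
If $a\le1/\sqrt{\tau\log K}$, we are done. Otherwise $a'K/m\ge\sqrt K$ for large $K$, and so $X\ge\exp(\frac c2a'^2\tau\log K)$. If $a'=a$, the inequality $e^x\ge\sqrt{2x}$ gives $X\ge a\sqrt{c\tau\log K}$. If $a'<a$, then $X$ is at least a fixed positive power of $K$, while $a<2$. The claim follows in both cases.
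\end{proof}

\subsection{A fixed number of components}
In Theorem \ref{linear} the sum $\sum_i\ell_i$ grows with $K$, so the stepsize rule of \cite{ZDG} would make $\alpha$ shrink with $K$. We now give an example with a single cell, which is only switched on and off.

Assume \eqref{range}, and put $\varepsilon:=\sqrt\delta/256$ and $\Lambda:=1+\varepsilon^2/9$. For $N\ge1$ let $\cE:=\RR^{N+3}\times\RR^{N+3}$, and define
\[
Q(a,b):=(b,a),\qquad G:=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2(\Id+\varepsilon Q)(\Id-\varepsilon Q)^{-1}.
\]
The eigenvalues of $G$ are $\frac{1+\varepsilon}{1-\varepsilon}$ and its cube, so those of $G-\Id$ lie in $[2\varepsilon,7\varepsilon]$. Let $G_r:=G$ for even $r$ and $G_r:=\Id$ for odd $r$. The next result gives a convex function whose steepest descent path, in these alternating metrics, moves outward geometrically.

\begin{proposition}\label{poly}
There are points $z_0,\dots,z_{N+1}\in\cE$, numbers $T_r\in[(8\Lambda)^r,2(8\Lambda)^r]$, and a $6$-Lipschitz polyhedral convex function $\Phi$ with $\Phi(0)<0$, such that for $0\le r\le N$ and every $z$ in the segment $[z_r,z_{r+1}]$,
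\[
q_r:=\frac{G_r(z_r-z_{r+1})}{T_r}\in\partial\Phi(z),\qquad 3\le8^r\Phi(z)\le26,\qquad 17\le\varepsilon\Lambda^{-r/2}\|z\|\le20 .
\]
\end{proposition}

Given a large horizon $K$, set
\[
N:=\Big\lfloor\frac{\log K}{\log400}\Big\rfloor,\qquad \rho:=\frac{mT_N}{\alpha K},\qquad \sigma:=\frac{\varepsilon^2m}{100\,\alpha K}.
\]
The problem consists of one cell with matrix $M$, together with
\begin{equation}\label{inst}
M:=\frac{G-\Id}{\alpha\gamma},\qquad g_j^*=\varphi:=\max\Big\{\rho\Phi,\ \frac\sigma2\|\cdot\|^2\Big\},\qquad y_j^0:=z_0\quad(j\in J).
\end{equation}
Since $\|M\|\le126\varepsilon L/\sqrt\delta\le L/2$, the bound in Assumption \ref{ass} follows from \eqref{cons}. We have $D(0)=0$ and $D(y)\ge\frac\sigma2\|y\|^2$, so $\cY=\{0\}$ and \eqref{QG} holds everywhere. On the segment $[z_r,z_{r+1}]$,
\[
\frac\sigma2\|z\|^2\le\frac{2m\Lambda^r}{\alpha K}\le\rho\Phi(z).
\]
Hence $\varphi=\rho\Phi$ there, and $\rho q_r\in\partial\varphi(z)$.

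Divide time into epochs $[k_r,k_{r+1})$, $0\le r\le N$, where
\[
k_0:=0,\qquad k_{r+1}:=k_r+\lceil KT_r/T_N\rceil .
\]
For large $K$ we have $1\le k_N\le\frac27K+N\le K<k_{N+1}$. At iterations $k<K$, run the cell with sign $1$ in even epochs and sign $0$ in odd epochs. From iteration $K$ on, use no delays. The block average then follows the polygon.

\begin{lemma}[\textbf{Tracking}]\label{track}
There is a constant $C$, depending only on $m,\tau,\alpha,L$, such that for all large $K$ some point $\zeta\in[z_N,z_{N+1}]$ satisfies $\EE\|u^K-\zeta\|^2\le C\,324^N/K$.
\end{lemma}

\begin{theorem}\label{fixed}
Fix $m,\tau,\alpha,L$ satisfying \eqref{range}. In the instances \eqref{inst}, the number of components and the constants $\ell_i$ do not depend on $K$, and one can take $|I|=1$ if $m=2$. The blocks have dimension $O(\log K)$, and \eqref{QG} holds everywhere with $\sigma$ proportional to $1/K$. With probability tending to one as $K\to\infty$,
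\[
\frac1{2\alpha}d^2(y^K,\cY)\ge K^{c\delta}\,\Gamma_\alpha(y^0),\qquad D(y^K)-D^*\ge K^{-1+c\delta}\,\Gamma_\alpha(y^0).
\]
\end{theorem}

\begin{proof}
The structural claims follow from the construction, since $\Omega$ and $\|M\|$ do not depend on $K$. As $400^N\le K$, Lemma \ref{track} shows that $\|u^K-\zeta\|\le1$ with probability tending to one. On this event $\|u^K\|\ge16\Lambda^{N/2}/\varepsilon$, while $\|z_0\|\le20/\varepsilon$. Therefore
\[
\|y^K\|^2\ge m\|u^K\|^2\ge\tfrac12\Lambda^N\|y^0\|^2 .
\]
Since $D(y^0)\le26m\rho\to0$ and $\|z_0\|\ge17/\varepsilon$, we have $\Gamma_\alpha(y^0)\le\|y^0\|^2/\alpha$ for large $K$. Also $\log\Lambda\ge\varepsilon^2/10$ and $\log400<6$, so
\[
\Lambda^N\ge\tfrac12K^{\varepsilon^2/60}\ge\tfrac12K^{2c\delta}.
\]
Both claims follow, the second by $D(y^K)\ge\frac\sigma2\|y^K\|^2$. The spare factor $K^{c\delta}$ absorbs the constants.
\end{proof}

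We finally compare these instances with the conditions of \cite[Theorem 4.1]{ZDG}. The functions $f_i$ and $g_j=\varphi^*$ are finite everywhere, so the constraint qualification holds. There are finitely many trajectories up to time $K$, and $D$ does not increase afterwards. Hence all iterates lie in one deterministic ball. The stepsize condition is
\[
\alpha\le\min\Big\{\frac{z_*}\sigma,\frac{\eta_2}{8m},\frac1{4(\eta_1+\eta_2)}\Big\},\qquad
\eta_1=\frac{m-1}m\sum_i\ell_i,\qquad \eta_2=\frac{\tau+1}2|I|\max_i\ell_i ,
\]
where $z_*$ is the positive solution of
\[
\Big(\frac{1+z}{1+(1-1/m)z}\Big)^\tau=1+\frac{\eta_2\sigma}{8m^2(1+z)} .
\]
In our instances $\|M\|$ lies between $2$ and $7$ times $L\sqrt\tau/(256\gamma)$. So $\eta_1$ and $\eta_2$ are bounded above and below by positive numbers depending only on $m,\tau,L$. Moreover $z_*/\sigma\to\eta_2/(8m\tau)$ as $\sigma\to0$. The condition therefore holds for every sufficiently small fixed $\alpha$ and all large $K$. Yet $\EE\,\Gamma_\alpha(y^K)/\Gamma_\alpha(y^0)$ grows at least as a power of $1/\sigma$. Thus the blindness used in the proof of \eqref{zdg} cannot be dropped.

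\section{Conclusions}
In the range \eqref{range}, letting the delays depend on the drawn block changes the worst-case rate of the RDCIAG method from $O(1/k)$ to $k^{-1+\Theta(\delta)}$. It also multiplies the linear convergence bound by a power of the condition number. Tuning a constant stepsize to the horizon reduces the loss in $k$ to $\sqrt{\log k}$ and no further. The lower bounds persist for $\tau>m$ with $\tau$ replaced by $m$, but we have not determined the order of the exponent in that range. The sharp constant in the exponent and the behavior in fixed dimension are also left open.

\section{Appendix: Proofs of the auxiliary results}

\noindent{\bf The proof of Lemma \ref{err}:}
Write $y^{l+1}-y^l=\Delta^l/m+\vartheta^l$. The $\vartheta^l$ are martingale differences with $\EE\|\vartheta^l\|^2\le\EE\|\Delta^l\|^2/m$. Put
\[
S:=\frac Lm\sum_{l=k-\tau}^{k-1}\EE\|\Delta^l\|^2=\alpha L\tau\bar w_k .
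\]
Each sum $\sum_{l=k-t}^{k-1}B_i\vartheta^l$ is the difference between the final value and an intermediate value of a martingale started at time $k-\tau$. Doob's inequality and the triangle inequality in $L^2$ give
\[
\sum_i\EE\max_{t\le\tau}\Big\|\sum_{l=k-t}^{k-1}B_i\vartheta^l\Big\|^2\le9\sum_{l=k-\tau}^{k-1}\sum_i\EE\|B_i\vartheta^l\|^2\le9S .
\]
By the Cauchy--Schwarz inequality, the same expression with $\Delta^l/m$ in place of $\vartheta^l$ is at most $(\tau/m)S\le S$. Minkowski's inequality yields $\EE Z_k\le16S$.

For each $j$ we can write $e_j^k=U_j^*\sum_iB_i^*v_i$ with $\|v_i\|\le\|B_i(y^k-y^{k-\tau_k^i(j)})\|$. Hence $\|e_j^k\|^2\le LZ_k$, and $\frac\alpha m\EE\|e^k\|^2\le\alpha L\,\EE Z_k\le16\delta\bar w_k$. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{desc}:}
Write $y,\Delta,e$ for $y^k,\Delta^k,e^k$. Let $z$ be $\cF_k$-measurable with $D(z)<\infty$, and put $\Psi(v):=D(v)+\frac1{2\alpha}\|v-z\|^2$. The optimality condition of the proximal step gives
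\begin{align*}
g_j^*(y_j+\Delta_j)\le{}&g_j^*(z_j)+\langle\nabla_jh(y)+e_j,z_j-y_j-\Delta_j\rangle\\
&+\frac1{2\alpha}\big(\|y_j-z_j\|^2-\|y_j+\Delta_j-z_j\|^2-\|\Delta_j\|^2\big).
\end{align*}
Add $h(y+U_j\Delta_j)\le h(y)+\langle\nabla_jh(y),\Delta_j\rangle+\frac L2\|\Delta_j\|^2$ and sum over $j$. Using $\alpha L\le1/4$ and $-\langle e,\Delta\rangle\le2\alpha\|e\|^2+\|\Delta\|^2/(8\alpha)$, we obtain
\begin{equation}\label{basic}
m\,\EE[\Psi(y^{k+1})-\Psi(y)\mid\cF_k]\le g^*(z)-g^*(y)+\langle\nabla h(y)+e,z-y\rangle+2\alpha\|e\|^2-\frac{\|\Delta\|^2}{4\alpha}.
\end{equation}
By Lemma \ref{err}, $\frac{2\alpha}m\EE\|e\|^2\le\bar w_k/32$. So the choice $z=y$ proves \eqref{A}.

Now let $z$ be the projection of $y$ onto $\cY$. For general delays we use $\langle\nabla h(y),z-y\rangle\le h(z)-h(y)$ and
\[
\frac1m\EE\langle e,z-y\rangle\le\sqrt{\frac{32\delta\,\bar w_kR_k}m}\le\frac t{32}\bar w_k+\frac{256\delta}{mt}R_k .
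\]
For blind delays, $\nabla h(y)+e=\sum_i\nabla h_i(y^{k-\tau_k^i})$. Convexity and smoothness of each $h_i$ at $y^{k-\tau_k^i}$ then give
\[
\langle\nabla h(y)+e,z-y\rangle\le h(z)-h(y)+\tfrac12Z_k ,
\]
and $\frac1{2m}\EE Z_k\le8\alpha L\bar w_k\le\frac t{32}\bar w_k$. In both cases \eqref{basic} implies
\[
F_{k+1}+R_{k+1}\le\Big(1-\frac1m\Big)F_k+\Big(1+\frac\theta{mt}\Big)R_k-\frac14w_k+\frac{1+t}{32}\bar w_k .
\]
Adding $t-1$ times \eqref{A} proves \eqref{B}. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{cell}:}
Let $m':=2\lfloor m/2\rfloor$. The matrix $\avg\omega\omega^\top$ is invariant under permutations, annihilates constant vectors, and has trace $m'$. It is therefore $\nu:=m'/(m-1)\in[1,2]$ times the centering projection. This proves \eqref{cons}.

Write $W=W_k$. The undelayed gradients sum to zero over $j$, because $\sum_j\omega_j=0$. Moreover $y^k$ and $y^{k-s}$ agree outside $W$, and
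\[
\sum_{j:\ \chi\omega_j\omega(W)<0}\omega_j=-\frac{m'}2\chi\sign\omega(W).
\]
Hence the left side of \eqref{fric} equals
\[
\frac{\chi m'}{2m^2}\,M\sum_{l\in W}\avg\big[\omega_l\sign\omega(W)\big]\,(y_l^k-y_l^{k-s}).
\]
By symmetry each average equals $\avg|\omega(W)|/s$, which depends on $W$ only through $|W|=s$. So \eqref{fric} holds with $\gamma:=\frac{m'}{2m}\avg|\omega(W)|$.

To bound $\gamma$, generate a uniform $\omega$ by choosing $m'/2$ disjoint pairs uniformly at random and giving each pair the values $(1,-1)$ or $(-1,1)$ independently. Given the pairs, $\omega(W)$ is a sum of $X$ independent signs, where $X\le s$ counts the pairs with exactly one element in $W$. We have $\EE X=\nu s(m-s)/m\ge s/2$. By \eqref{khin},
\[
\avg|\omega(W)|\ge\EE\sqrt{X/3}\ge\frac{\EE X}{\sqrt{3s}}\ge\sqrt{s/12}.
\]
Finally $m'/(2m)\ge1/3$ and $s\ge\tau/3$ give $\gamma\ge\sqrt\tau/18$. \qed

\bigskip
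\noindent{\bf The proof of Proposition \ref{poly}:}
Put $\lambda:=\varepsilon^2/9$, so that $\Lambda=1+\lambda$.

\textbf{Step 1: the polygon.} Choose $a_0,\dots,a_{N+2}\in\RR^{N+3}$ with $\langle a_r,a_t\rangle=\Lambda^{\min\{r,t\}}$. For instance, start from a unit vector and add orthogonal increments of squared lengths $\Lambda^r-\Lambda^{r-1}$. Let $a_r^-:=a_r-a_{r+2}$ and $a_r^+:=a_r+a_{r+1}$, and define
\[
z_r':=\Big(\frac9\varepsilon a_r^+,\,(-1)^ra_r\Big),\qquad n_r:=\big(\Id+(-1)^r\varepsilon Q\big)(z_r'-z_{r+1}').
\]
Then
\[
z_r'-z_{r+1}'=\Big(\frac9\varepsilon a_r^-,\,(-1)^ra_r^+\Big),\qquad
n_r=\Big(\varepsilon\big(a_r^++a_r^-/\lambda\big),\ (-1)^r(a_r^++9a_r^-)\Big).
\]
We have $\|z_r'-z_{r+1}'\|^2=(22+10\lambda)\Lambda^r$, so $\|n_r\|\le5\Lambda^{r/2}$. The Gram relations give the following values.
\[
\begin{array}{c|ccc}
&t\le r&t=r+1&t\ge r+2\\\hline
\Lambda^{-r}\langle a_r^+,a_t\rangle&2\Lambda^{t-r}&2+\lambda&2+\lambda\\
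\Lambda^{-r}\langle a_r^-,a_t\rangle&0&-\lambda&-\lambda(2+\lambda)
\end{array}
\]
Insert them into
\[
\langle n_r,z_t'\rangle=9\langle a_r^++a_r^-/\lambda,\,a_t+a_{t+1}\rangle+(-1)^{r+t}\langle a_r^++9a_r^-,a_t\rangle
\]
to obtain
\begin{equation}\label{table}
\Lambda^{-r}\langle n_r,z_t'\rangle\ \begin{cases}\le38,&t<r,\\=29+9\lambda,&t=r,\\=7+17\lambda,&t=r+1,\\\le2,&t\ge r+2.\end{cases}
\end{equation}

\textbf{Step 2: the function.} Define the affine functions
\[
\phi_r(z):=8^{-r}\Big(\Lambda^{-r}\langle n_r,z\rangle-\frac{27+127\lambda}7\Big),\qquad 0\le r\le N,
\]
and put $b:=(22-8\lambda)/7\in[3,22/7]$. By \eqref{table},
\[
\phi_r(z_r')=8^{1-r}b,\qquad \phi_r(z_{r+1}')=8^{-r}b .
\]
So at the vertex $z_t'$, those of $\phi_{t-1}$ and $\phi_t$ that are defined have the value $8^{1-t}b\ge24\cdot8^{-t}$. The pieces with $r\le t-2$ are negative there, and those with $r>t$ are at most $5\cdot8^{-t}$. Thus $\phi_r$ is a largest piece at both ends of $[z_r',z_{r+1}']$, and hence on the whole segment. Its values there lie in $[3\cdot8^{-r},26\cdot8^{-r}]$. All pieces are negative at the origin.

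\textbf{Step 3: a change of variables.} Let
\[
H:=(\Id-\varepsilon Q)^{1/2},\qquad z_r:=Hz_r',\qquad \Phi(z):=\max_r\phi_r(H^{-1}z).
\]
The $r$th piece of $\Phi$ has gradient $q_r=(8\Lambda)^{-r}H^{-1}n_r$, of norm at most $6$. By Step 2 it is a subgradient on $[z_r,z_{r+1}]$. We have $HG_rH=\varkappa_r(\Id+(-1)^r\varepsilon Q)$, where $\varkappa_r=(\frac{1+\varepsilon}{1-\varepsilon})^2$ for even $r$ and $\varkappa_r=1$ for odd $r$. Therefore
\[
G_r(z_r-z_{r+1})=\varkappa_rH^{-1}n_r=T_rq_r,\qquad T_r:=\varkappa_r(8\Lambda)^r .
\]
Finally, let $z'\in[z_r',z_{r+1}']$. Then $\langle z',(a_r,0)\rangle=18\Lambda^r/\varepsilon$, so $\|z'\|\ge18\Lambda^{r/2}/\varepsilon$. Also
\[
\|z'\|^2\le\Lambda^{r+1}\big(81(4+\lambda)/\varepsilon^2+1\big)\le325\Lambda^r/\varepsilon^2 .
\]
The eigenvalues of $H$ are $\sqrt{1\pm\varepsilon}$, and the bounds on $\|z\|$ follow. \qed

\bigskip
\noindent{\bf The proof of Lemma \ref{track}:}
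Below, $C$ denotes constants depending only on $m,\tau,\alpha,L$.

\textbf{Step 1: small quantities.} Put $b_k:=\rho^2+\sum_{l=k-\tau}^k\EE\|\Delta^l\|^2$. We have $F_0\le26m\rho$ and $\rho\le C9^N/K$. So \eqref{energy} gives
\begin{equation}\label{small}
\sum_{k\le K}b_k\le C(\rho+K\rho^2)\le C\,81^N/K .
\end{equation}
By \eqref{cons} and the optimality condition of the proximal step,
\begin{equation}\label{opt}
\Delta_j^k=-\alpha\big(\nu M(y_j^k-u^k)+e_j^k+p_j^k\big),\qquad p_j^k\in\partial\varphi(y_j^k+\Delta_j^k).
\end{equation}
The definition of $\varphi$ gives $\|p_j^k\|\le6\rho+\sigma\|y_j^k+\Delta_j^k\|$. For large $K$ we have $\sigma\le\rho\le1$. By \eqref{QG} and \eqref{energy},
\[
\sigma^2\EE\|y^k\|^2\le2\sigma F_0\le C\rho^2 .
\]
Thus $\EE\|p_j^k\|^2\le Cb_k$. Lemma \ref{err} gives $\EE\|e_j^k\|^2\le Cb_k$. Since $\|M^{-1}\|\le\alpha\gamma/(2\varepsilon)$, equation \eqref{opt} then gives $\EE\|y_j^k-u^k\|^2\le Cb_k$.

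\textbf{Step 2: one epoch.} Let $k<K$ belong to epoch $r$. By \eqref{mean}, \eqref{fric} and the choice of $M$,
\[
\EE[u^{k+1}-u^k\mid\cF_k]=-(G_r-\Id)\frac{u^k-u^{k-s}}s-\frac\alpha{m^2}\sum_jp_j^k .
\]
For $k_r\le k\le k_{r+1}$ define
\[
v_r^k:=u^k+(\Id-G_r^{-1})\frac1s\sum_{t=1}^s(u^{k-t}-u^k),\qquad
\zeta_r^k:=z_r-(k-k_r)\frac{\alpha\rho}mG_r^{-1}q_r .
\]
Then $\EE\|v_r^k-u^k\|^2\le Cb_k$. Since $G_rv_r^k=u^k+(G_r-\Id)\frac1s\sum_{t=1}^su^{k-t}$, for $k<K$ in epoch $r$ we get
\begin{equation}\label{drift}
G_r\,\EE\big[(v_r^{k+1}-\zeta_r^{k+1})-(v_r^k-\zeta_r^k)\mid\cF_k\big]=-\frac\alpha{m^2}\sum_j(p_j^k-\rho q_r).
\end{equation}
The increment inside this expectation has second moment at most $Cb_k$.

By the definitions of $q_r$ and $\rho$,
\[
\zeta_r^k=z_r+\frac{k-k_r}{KT_r/T_N}(z_{r+1}-z_r).
\]
This point lies on $[z_r,z_{r+1}]$ for $k_r\le k<k_{r+1}$, so $\rho q_r\in\partial\varphi(\zeta_r^k)$. Monotonicity of $\partial\varphi$ yields
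\[
-\langle p_j^k-\rho q_r,\,v_r^k-\zeta_r^k\rangle\le\|p_j^k-\rho q_r\|\,\|y_j^k+\Delta_j^k-v_r^k\| .
\]
By Step 1, the right side has expectation at most $Cb_k$. Let $X_r^k:=\EE\|v_r^k-\zeta_r^k\|_{G_r}^2$. Expanding the square and using \eqref{drift}, we obtain
\[
X_r^{k+1}\le X_r^k+Cb_k .
\]

\textbf{Step 3: changes of epoch.} Let $k=k_{r+1}$ with $r<N$. Then $\zeta_{r+1}^k=z_{r+1}$, and $\zeta_r^k$ has passed this vertex by less than one step. Hence $\|\zeta_r^k-\zeta_{r+1}^k\|\le C\rho$. Also $\EE\|v_r^k-v_{r+1}^k\|^2\le Cb_k$. Both metrics lie between $\Id$ and $2\,\Id$, so
\[
X_{r+1}^k\le4X_r^k+Cb_k .
\]
We start from $X_0^0=0$, and there are $N$ changes of epoch up to time $K$. By \eqref{small},
\[
X_N^K\le C4^N\sum_{k\le K}b_k\le C\,324^N/K .
\]
Since $\EE\|u^K-v_N^K\|^2\le Cb_K$, the lemma holds with $\zeta=\zeta_N^K$. \qed

\end{document}
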